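# Sharp risk-set thresholds for nonparametric tests of a transition probability in the illness–death model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how small the risk set may be for the linear and $L^2$-norm-based two-sample tests of Bakoyannis (2019). We consider unit weights and the illness–death model without recovery. Of $n$ subjects, an expected number of order $r_n=o(n)$ are ill at each time in the comparison interval. Independent right censoring is allowed within that interval, and a fixed fraction of subjects must remain healthy and uncensored. Over Markov processes, both tests have uniformly calibrated $p$-values if and only if $r_n\to\infty$. Without the Markov assumption, the necessary and sufficient condition is $r_n/n^{1/2}\to\infty$ for the linear test and $r_n/n^{1/3}\to\infty$ for the $L^2$ test. If $r_n$ diverges more slowly than these powers, the worst-case type I error tends to one. For the Kolmogorov–Smirnov-type test, any positive power of $n$ suffices. A minimax lower bound shows that below the thresholds no test can keep the power of the first two tests and be valid for non-Markov processes. A simple correction attains the optimal rate.

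## 1 Introduction

The probability of being ill at a given time is a natural endpoint in an illness–death model. It is usually estimated by the method of Aalen and Johansen (1978). Bakoyannis (2019) proposed a linear, an $L^2$-norm-based and a Kolmogorov–Smirnov-type test for comparing such a probability between two groups, and extended them to non-Markov processes.

His condition C4 requires every transient state to hold a fixed fraction of the sample. This is a poor description of a short-lived state, such as a terminal hospital stay during a long follow-up. Half of the subjects may pass through such a state while only a handful occupy it at any one time.

Earlier theory keeps the law of the process fixed. This includes the non-Markov results of Datta and Satten (2001), Glidden (2002), Overgaard (2019) and Nießl et al. (2023), and the wild bootstrap of Bluhmki et al. (2018). Bladt and Furrer (2023) handle small denominators by perturbing the target of estimation. We know of no result that identifies the smallest admissible risk set for these tests.

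This paper gives the following conditions on the order $r_n$ of the expected number of ill subjects, under conditions R1–R4 below.

| Test | Markov processes | All processes |
|---|---|---|
| Linear (necessary and sufficient) | $r_n\to\infty$ | $r_n/n^{1/2}\to\infty$ |
| $L^2$ (necessary and sufficient) | $r_n\to\infty$ | $r_n/n^{1/3}\to\infty$ |
| Kolmogorov–Smirnov (sufficient) | $r_n\ge n^{\varepsilon}$ | $r_n\ge n^{\varepsilon}$ |

Thus the extension to non-Markov processes, which has no cost under C4, has a polynomial cost for two of the three tests. We also find the optimal separation rates against Markov alternatives with short sojourns, both for tests that rely on the Markov assumption and for tests that do not.

With short sojourns the standardized estimator has no tight limit, so the functional delta method is unavailable. Our main technical result is a direct linearization of the Aalen–Johansen estimator and its estimated influence functions. It holds without the Markov property, however slowly $r_n$ diverges. It starts from a version of the augmented inverse-probability representation of Mao (2026). The counterexample combines the mover–stayer model of Blumen et al. (1955) with the unseen-subpopulation argument of Bahadur and Savage (1956). Our upper bounds show that no other departure from the Markov property gives a worse exponent.

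Section 2 states the thresholds, Section 3 gives the bounds for arbitrary tests, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Two-sample tests with a small risk set

### 2.1 Estimation and test statistics

Let $X$ be a right-continuous process with states 1 (healthy), 2 (ill) and 3 (dead), and transitions $1\to2$, $1\to3$ and $2\to3$. All subjects start in state 1. Since state 2 is initially empty, the groups are compared on a later interval, as in Remark 1 of Bakoyannis (2019). We take this interval to be $H=[1,2]$.

Two independent samples of sizes $n_1$ and $n_2$ are observed, with $n=n_1+n_2$. In group $g$, let $p_g(t)=\Pr(X(t)=2)$, and let $\hat p_g(t)=\hat P^{(g)}_{12}(0,t)$ be its Aalen–Johansen estimator. Within a group, the estimated influence function is

$$
\hat\gamma_i(t)=\sum_{l=1}^2\sum_{m=1}^3\int_0^t\frac{\hat P_{1l}(0,u-)\hat P_{m2}(u,t)}{\bar Y_l(u)}\,d\hat M_{ilm}(u).
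$$

Here $\bar Y_l(u)$ is the proportion at risk in state $l$ just before $u$. For $m\ne l$, $\hat M_{ilm}$ is the subject's counting process minus its Nelson–Aalen compensator, and $\hat M_{ill}=-\sum_{m\neq l}\hat M_{ilm}$.

Put $a_i=n/n_1$ in group 1 and $a_i=-n/n_2$ in group 2. With independent standard normal multipliers $\xi_i$, define

$$
\hat S=n(\hat p_1-\hat p_2),\qquad \hat B=\sum_{i=1}^n a_i\xi_i\hat\gamma_i .
$$

The three tests have the $p$-value $\mathsf p=\Pr(\|\hat B\|\ge\|\hat S\|\mid\text{data})$, where $\|f\|$ is respectively

$$
\Big|\int_H f\Big|,\qquad \Big(\int_H f^2\Big)^{1/2},\qquad \sup_H|f| .
$$

The first choice is exactly the two-sided $Z$-test.

Fix $K\ge4$ and a sequence $1\le r_n=o(n)$, and write $\pi=r_n/n$. The laws of the process and of the censoring may depend on $n$ and on the group. We assume the following in both groups.

- **R1.** $n_1/n\to\lambda\in(0,1)$.
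- **R2.** The transition times have no atoms, and $\Pr(X(2)=1)\ge1/K$.
- **R3.** The censoring time $U$ is independent of $X$. Its survival function $G$ is continuous, with $G(1)=1$ and $G(2)\ge1/K$.
- **R4.** $r_n\le np_g(t)\le Kr_n$ for $t\in H$.

Let $\mathcal N_n$ be the set of pairs of laws that satisfy these conditions and have $p_1=p_2$ on $H$. Let $\mathcal M_n\subset\mathcal N_n$ consist of the pairs in which both processes are Markov. A test is *calibrated* on such a class if

$$
\sup_{0<\alpha<1}|\Pr(\mathsf p\le\alpha)-\alpha|\to0
$$

uniformly over the class.

### 2.2 Markov processes

**Theorem 1.** *Under R1–R4, the linear test is calibrated on $\mathcal M_n$ if and only if $r_n\to\infty$. The same holds for the $L^2$ test.*

**Remark 1.** No smoothness of the intensities is assumed. The theorem covers sequences $r_n$ so slow that the risk set of state 2 empties many times during $H$.

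### 2.3 Non-Markov processes

Define

$$
d_n=\begin{cases} r_n/n^{1/2}&\text{for the linear test},\\ (r_n^3/n)^{1/4}&\text{for the }L^2\text{ test}.\end{cases}
$$

**Theorem 2.** *Under R1–R4, the following hold for the linear test and for the $L^2$ test.*

*(a) The test is calibrated on $\mathcal N_n$ if and only if $d_n\to\infty$.*

*(b) If $r_n\to\infty$ and $d_n\to0$, there is a sequence in $\mathcal N_n$ along which $\Pr(\mathsf p\le\alpha)\to1$ for every $\alpha\in(0,1)$.*

*(c) If $r_n\to\infty$ and $d_n=O(1)$, there is a sequence in $\mathcal N_n$ along which $\liminf\Pr(\mathsf p\le\alpha)>\alpha$ for all sufficiently small $\alpha$.*

One example, without censoring, gives both (b) and (c). Let $\mathsf M(p)$ be the following Markov law. The time of illness has density $p$ on $[0,1]$ and density $1/2$ on $(1,2]$. The intensity of $2\to3$ is zero before time 1 and $1/(2p)$ afterwards. There are no $1\to3$ transitions. The probability of being ill is then $p\min(t,1)$.

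Group 2 follows $\mathsf M(2\pi)$. In group 1 a subject is a *stayer* with probability $\epsilon/n$, where $0<\epsilon\le1$. A stayer falls ill at a uniform time in $[0,1]$ and remains ill. All other subjects follow $\mathsf M(p')$, where

$$
2\pi=\epsilon/n+(1-\epsilon/n)p'. \tag{1}
$$

The two transition probabilities agree on all of $[0,2]$. However, with probability $(1-\epsilon/n)^{n_1}$ no stayer is sampled. The data then come from two Markov laws whose curves differ on $H$ by about $\epsilon/n$. The tests detect this difference when $\epsilon$ is large compared with $d_n$.

**Remark 2.** Take $n_1=n_2$, $\epsilon=1$ and $2r_n=\sqrt n/10$. Given that no stayer is sampled, $\int_H\hat S$ converges in law to $N(-1,0.12)$. The limiting type I error of the nominal 5% linear test is therefore at least $e^{-1/2}\Phi(0.12^{-1/2}-1.96)>0.49$.

### 2.4 The Kolmogorov–Smirnov-type test

**Theorem 3.** *Suppose that R1–R4 hold and $r_n\ge n^{\varepsilon}$ for some $\varepsilon>0$. Then the Kolmogorov–Smirnov-type test is calibrated on $\mathcal N_n$.*

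For instance, when $r_n=n^{1/4}$ this test is calibrated, while the other two have worst-case type I error tending to one.

## 3 Lower bounds for arbitrary tests

We now ask whether another procedure could remove the failure in Theorem 2 without losing power. Let $\|\cdot\|$ be the seminorm of the linear or the $L^2$ test, with the corresponding $d_n$. Let $\mathcal A_n(x)$ be the set of pairs of Markov laws that satisfy R2–R4 and

$$
dA^{(g)}_{23}(t)\ge\frac{dt}{K\pi}\ \text{ on }H\quad(g=1,2),\qquad n\|p_1-p_2\|\ge x .
$$

Here $A_{23}$ is the cumulative intensity, so the first requirement says that sojourns are short.

A sequence of tests has *level* $\alpha$ on a class if the upper limit of its maximal rejection probability is at most $\alpha$. It is *powerless* on a class if the upper limit of its minimal rejection probability is at most $\alpha$.

Let $\hat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\|\hat B\|^2$. For any $k_n\to\infty$, the *corrected test* rejects when

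$$
\|\hat S\|^2>\hat c_\alpha+k_n .
$$

**Theorem 4.** *Suppose that R1–R4 hold and $r_n\to\infty$. Let $\alpha\in(0,1)$ and $x_n>0$.*

*(a) If $x_n/d_n\to\infty$, the power of the original test tends to one uniformly on $\mathcal A_n(x_n)$. If $x_n/d_n\to0$, every test with level $\alpha$ on $\mathcal M_n$ is powerless on $\mathcal A_n(x_n)$.*

*(b) The corrected test has level $\alpha$ on $\mathcal N_n$. If $x_n^2/(d_n^2+k_n)\to\infty$, its power tends to one uniformly on $\mathcal A_n(x_n)$. If $x_n/\max(d_n,1)\to0$, every test with level $\alpha$ on $\mathcal N_n$ is powerless on $\mathcal A_n(x_n)$.*

Since $k_n$ may diverge arbitrarily slowly, the minimax separation rate for $\|p_1-p_2\|$ is $d_n/n$ under the Markov null and $\max(d_n,1)/n$ under the general null. The two rates part at exactly the thresholds of Theorem 2.

## 4 Concluding remarks

The linear and $L^2$ tests pool information over many short sojourns. Under the Markov assumption this lets them detect a difference in prevalence that amounts to less than one subject. Without that assumption, a subpopulation too rare to be sampled can explain such a difference.

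The results concern the illness–death model without recovery, unit weights, and censoring that starts within the comparison interval. Left truncation is not covered. Theorem 3 is only a sufficient condition. We have not determined the exact threshold for that test, for which the sharp Gaussian approximations of Chernozhukov et al. (2026) should be relevant.

## Appendix: Proofs

We write $r=r_n$ and prove uniform statements along arbitrary sequences of laws. The positive constants $c,C$ do not depend on $n$ or on the laws. The norm of $L^m(\Pr)$ is $\|\cdot\|_m$.

Sections A.1 and A.2 treat one group. There $n$ denotes its size and $r=n\pi$, which changes only constants.

### A.1 An exact representation

On $H$, define

$$
dA_{lm}(t)=\Pr(l\to m\text{ transition in }dt)/\Pr(X(t)=l),
$$

and let $P(u,t)$ be the product integral of $A$. The occupation probabilities solve the forward equation whether or not $X$ is Markov. Hence

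$$
p(t)=\Pr(X(u)=1)P_{12}(u,t)+p(u)P_{22}(u,t),\qquad 1\le u\le t. \tag{2}
$$

The first term on the right is nonincreasing in $u$. Both statements also hold for the estimators.

Fix $t\in H$ and put

$$
V_i(u)=P_{X_i(u),2}(u,t),\qquad \hat V_i(u)=\hat P_{X_i(u),2}(u,t),
$$

$$
I_i(u)=1\{X_i(u)=2\},\qquad L_i(u)=1\{U_i>u\}/G(u).
$$

Given all the $X_i$, each $L_i$ is a martingale with $L_i(1)=1$ and total variation at most $2K$. Also $E|dL_i|\le2K|dG|$ and $EL_i^2=1/G$. Define

$$
Y_l(u)=\#\{i:X_i(u)=l,\ U_i>u\},\qquad w_l(u)=n\hat P_{1l}(0,u)/Y_l(u),
$$

and the martingales $M_l=\sum_i\int_1^\cdot 1\{X_i(u)=l\}\,dL_i(u)$.

For a subject at risk in state $l$, the backward equation gives $\sum_m\hat P_{m2}(u,t)\,d\hat M_{ilm}(u)=d\hat V_i(u)$. These increments sum to zero over the subjects at risk. Moreover, $w_l=1$ on occupied states up to time 1. Therefore

$$
\hat\gamma_i(t)=\hat V_i(1)-\hat p(t)+\int_1^{t\wedge U_i}w_{X_i(u-)}(u-)\,d\hat V_i(u),
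$$

$$
n\hat p(t)=\sum_i\Big\{\hat V_i(1)+\int_1^tL_i(u-)\,d\hat V_i(u)\Big\}.
$$

Integration by parts turns the last identity into

$$
n\hat p(t)-\frac{Y_2(t)}{G(t)}=-\sum_{l=1}^2\int_1^t\hat P_{l2}(u,t)\,dM_l(u). \tag{3}
$$

Define the centered variables

$$
\gamma_i(t)=L_i(t)I_i(t)-p(t)-\int_1^tV_i\,dL_i . \tag{4}
$$

By (2), $EV_i(u)=p(t)$, so $|\gamma_i(t)|\le C$ and $E|\gamma_i(t)|\le C\pi$.

The remainders $R=n(\hat p-p)-\sum_i\gamma_i$ and $e_i=\hat\gamma_i-\gamma_i$ are exactly

$$
R(t)=-\sum_{l=1}^2\int_1^t(\hat P_{l2}-P_{l2})(u,t)\,dM_l(u), \tag{5}
$$

$$
e_i(t)=-(\hat p-p)(t)-\int_1^t(\hat V_i-V_i)\,dL_i+\int_1^{t\wedge U_i}\Big\{w_{X_i(u-)}(u-)-\frac1{G(u)}\Big\}d\hat V_i(u). \tag{6}
$$

Finally, divide $H$ into consecutive closed blocks $H_1,\dots,H_J$. The probability of a $2\to3$ transition is to be $\pi/2$ in each block, except that it may be smaller in the last. Then $J\le3/\pi$, and $A_{23}$ increases by at least $1/(2K)$ on every block but the last. A subject is ill at some time in a given block with probability at most $(K+1)\pi$. By the Cauchy–Schwarz inequality,

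$$
\ell^2:=\sum_k|H_k|^2\ge1/J\ge\pi/3 .
$$

### A.2 Linearization

**Lemma 1.** *Suppose that $r\to\infty$. There are random variables $W_k$ and constants $b_k$ with $\sum_kb_k^2\le C$ such that, with probability tending to one,*

$$
\sup_{t\in H_k}\Big\{|R(t)|+\Big(\sum_ie_i(t)^2\Big)^{1/2}\Big\}\le W_k\quad\text{for all }k .
$$

*They satisfy $\|W_k\|_{3/2}\le Cr^{7/16}b_k$, and $\|W_k\|_m\le C_mr^{7/16}$ for every finite $m$.*

*Proof.* The event $\{Y_1(2)\ge n/(2K^2)\}$ has probability tending to one. All quantities to be bounded are multiplied by its indicator. On this event, $w_1$ and $1/\hat P_{11}(0,\cdot)$ are bounded. Put

$$
\rho_d=(1+d)^{-2},\qquad b_k=\sqrt\pi+\sum_{j\le k}\rho_{k-j}\Pr(U\in H_j)^{1/2}.
$$

Since $\rho$ is summable and $J\pi\le3$, we have $\sum_k b_k^2\le C$.

Write $W=\mathcal O(a)$ if $\|W\|_m\le C_ma$ for every finite $m$, uniformly in the block indices. Write $W=\mathcal O_k(a)$ if in addition $\|W\|_q\le C_qab_k$ for every $q\in[1,2)$. We use three rules:

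- A variable that is $\mathcal O(a\sqrt\pi)$ is $\mathcal O_k(a)$.
- By Hölder's inequality, $\mathcal O(a)\,\mathcal O_k(a')=\mathcal O_k(aa')$.
- Since $\rho*\rho\le C\rho$, we have $\sum_{j\le k}\rho_{k-j}\mathcal O_j(a)=\mathcal O_k(a)$.

*Step 1: counts and martingales.* Suppose that $N$ counts at most one event for each i.i.d. subject and has total mean at most $a$, where $a\ge1$. Then $\sup|N-EN|=\mathcal O(\sqrt a)$. This follows by conditioning on the total count and applying the Dvoretzky–Kiefer–Wolfowitz inequality.

Let $Z_k$ be the number of subjects who are ill at some time in $H_k$, and let $y=EY_2=npG\asymp r$. Counting the initial occupants, entries, exits and censorings separately gives

$$
Z_k=\mathcal O(r),\qquad \sup_{H_k}|Y_2-y|=\mathcal O(\sqrt r).
$$

In particular, $Y_2\ge y/2$ throughout $H_k$, except with probability $O(r^{-m})$ for every $m$. Thus $\sup_{H_k}1/(Y_2\vee1)=\mathcal O(1/r)$.

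Let $\Upsilon_j^2=\sum_i(\int_{H_j}I_i\,|dL_i|)^2$. This is at most $CZ_j$ and has mean at most $Cr\Pr(U\in H_j)$. Hence $\Upsilon_j=\mathcal O_j(\sqrt r)$.

Let $T_j$ be the 3-variation of $M_2$ on $H_j$, and $T_0$ that of $M_1$ on $H$. The inequality of Lépingle (1976) bounds the $L^m$ norm of the 3-variation of a martingale $M$ by $C_m\|[M]^{1/2}\|_m$. The quadratic variation of $M_2$ on $H_j$ is at most $\Upsilon_j^2$. Therefore

$$
T_j=\mathcal O_j(\sqrt r),\qquad T_0=\mathcal O(\sqrt n),\qquad \pi T_0=\mathcal O_k(\sqrt r).
$$

*Step 2: survival in state 2.* Take suprema over $u\in H_j$ and $t\in H_k$ with $u\le t$, and set

$$
\Theta_{jk}=\sup(\hat P_{22}+P_{22})(u,t),\qquad \eta_{jk}=\sup|\hat P_{22}-P_{22}|(u,t).
$$

We claim that

$$
\Theta_{jk}=\mathcal O(\rho_{k-j}^3),\qquad \eta_{jk}=\mathcal O(r^{-1/4}\rho_{k-j}). \tag{7}
$$

Suppose that $d\ge1$ blocks lie strictly between $H_j$ and $H_k$. The number $N$ of observed $2\to3$ transitions in these blocks is binomial with mean at least $rd/(2K)$. With the maximum taken over the same blocks,

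$$
\hat P_{22}(u,t)\le\exp(-N/\max Z_i).
$$

We have $\Pr(N<rd/(4K))\le e^{-cd}$ and $\Pr(\max Z_i>r\sqrt d)\le C_md^{1-m/2}$ for every $m$. Outside these two events, $\hat P_{22}\le e^{-c\sqrt d}$. Since $P_{22}\le e^{-cd}$ and $\Theta_{jk}\le2$, the first part of (7) follows.

Within one block, on the event that $Y_2\ge y/2$ throughout,

$$
-\log\hat P_{22}(u,t)=\int_u^t\frac{dN_{23}}{y}+\mathcal O(r^{-1/2})
$$

uniformly, where $N_{23}$ counts the observed transitions. We have $dEN_{23}=y\,dA_{23}$, and $1/y$ has supremum and variation $O(1/r)$ on the block. Integration by parts and Step 1 give $\eta_{kk}=\mathcal O(r^{-1/2})$.

Telescoping the product over blocks gives $\eta_{jk}\le\sum_{i=j}^k\eta_{ii}$. Also $\eta_{jk}\le\Theta_{jk}$. The geometric mean of these two bounds proves the second part of (7).

*Step 3: the weights.* For $t\in H_k$,

$$
n\hat p(t)=Y_2(1)\hat P_{22}(1,t)+\int_1^tw_1(u-)\hat P_{22}(u,t)\,dN_{12}(u)\le C\sum_{j\le k}\Theta_{jk}Z_j=\mathcal O(r).
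$$

By the monotonicity noted after (2), $\hat P_{12}(\cdot,t)$ has supremum and variation at most $C\hat p(t)=\mathcal O(\pi)$. The corresponding bound for $P_{12}(\cdot,t)$ is $C\pi$.

Since $\hat P_{22}(\cdot,t)$ is monotone, the right side of (3) is bounded on $H_k$ by

$$
\mathcal O(\pi)T_0+C\sum_{j\le k}\Theta_{jk}T_j=\mathcal O_k(\sqrt r).
$$

It follows that

$$
\sup_{H_k}|\hat p-p|=\mathcal O(\sqrt r/n),\qquad \sup_{H_k}|w_2-1/G|\,1\{Y_2>0\}=\mathcal O_k(r^{-1/2}). \tag{8}
$$

The derivation of (3), with state 1 as the target, gives

$$
n\hat P_{11}(0,t)-Y_1(t)/G(t)=-\int_1^t\hat P_{11}(u,t)\,dM_1(u).
$$

Hence $w_1-1/G$ and $\hat P_{11}(0,\cdot)-\Pr(X(\cdot)=1)$ are $\mathcal O(n^{-1/2})$ uniformly on $H$. Solving (2) for $P_{12}$ and using (7) and (8), we obtain

$$
\sup_{t\in H_k}\ \sup_{1\le u\le t}|\hat P_{12}-P_{12}|(u,t)=\mathcal O(\pi r^{-1/4}). \tag{9}
$$

*Step 4: the remainder $R$.* Suppose that $|f|\le\eta\le v$ and that $f$ has variation at most $v$. Its $4/3$-variation is then at most $C\eta^{1/4}v^{3/4}$. If $f$ and $M$ have no common jumps, the inequality of Young (1936) applies because $3/4+1/3>1$. It bounds $|\int f\,dM|$ by $C\eta^{1/4}v^{3/4}$ times the 3-variation of $M$.

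Almost surely there are no common jumps in (5). Apply the bound on the whole interval for $l=1$ and blockwise for $l=2$. By (7) and (9),

$$
\sup_{H_k}|R|\le\mathcal O(r^{-1/16})\,\pi T_0+\sum_{j\le k}\mathcal O(r^{-1/16}\rho_{k-j})T_j=\mathcal O_k(r^{7/16}).
$$

*Step 5: the remainders $e_i$.* We bound the Euclidean norm over $i$ of each term in (6), uniformly in $t\in H_k$.

The first term has norm $\mathcal O(\sqrt\pi)$ by (8). The second has norm at most

$$
\sqrt n\,\mathcal O(\pi r^{-1/4})+\sum_{j\le k}\eta_{jk}\Upsilon_j=\mathcal O_k(r^{1/4}).
$$

For the third term, consider first the times with $X_i(u-)=1$. Over these times $\hat V_i$ has variation at most $C\hat p(t)$, plus $\Theta_{jk}$ if the subject falls ill in $H_j$. The contribution to the norm is at most

$$
\mathcal O(n^{-1/2})\Big\{\sqrt n\,\mathcal O(\pi)+\sum_{j\le k}\Theta_{jk}\sqrt{Z_j}\Big\}=\mathcal O(\sqrt\pi).
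$$

Over the times in $H_j$ with $X_i(u-)=2$, the variation is at most $2\Theta_{jk}$, and at most $Z_j$ subjects are involved. By (8), the contribution is at most

$$
\sum_{j\le k}\mathcal O_j(r^{-1/2})\,\Theta_{jk}\sqrt{Z_j}=\mathcal O_k(1).
$$

This completes the proof. ∎

### A.3 Moments and Gaussian approximation

We return to two groups, and $\|\cdot\|$ now belongs to the linear or the $L^2$ test. Both are Hilbert norms once $f$ is identified with $\int_Hf$ in the linear case. Put

$$
S=\sum_ia_i\gamma_i,\qquad B=\sum_ia_i\xi_i\gamma_i,\qquad \Gamma=\sum_iE\|a_i\gamma_i\|^4 .
$$

Let $\Sigma$ be the covariance operator of $S$ and $\sigma$ its Hilbert–Schmidt norm. In the linear case, $\sigma=\operatorname{Var}\int_HS$. Let $\ell_*$ be the larger of the two groups' values of $\ell$.

**Lemma 2.** *Under R1–R4:*

*(i) $\sigma\ge cr\ell_*^2$ in the linear case and $\sigma\ge cr\ell_*$ in the $L^2$ case. In both cases, $\sigma\ge cd_n^2$.*

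*(ii) $\Gamma\le C\sigma$.*

*(iii) If both processes are Markov, then $\Gamma\le C\sigma^2/r$.*

*(iv) On $\mathcal A_n(0)$, $\sigma\le Cd_n^2$.*

*Proof.* The Hilbert–Schmidt norm is monotone on positive operators, so we may treat each group separately. Rewrite (4) as

$$
\gamma(t)=I(t)-p(t)+\int_1^t\{I(t)-V(u)\}\,dL(u). \tag{10}
$$

The integral has mean zero given $X$. The covariance operator of $\gamma$ therefore dominates that of $I$.

(i) The process $I$ vanishes identically with probability at least $1/K$. By the Cauchy–Schwarz inequality, $\operatorname{Var}\int fI\ge K^{-1}E(\int fI)^2$ for every $f$. The kernel $EI(s)I(t)$ is nonnegative. It is at least $\pi/2$ on each $H_k\times H_k$, because $p\ge\pi$ and the probability of an exit in $H_k$ is at most $\pi/2$. Its integral is thus at least $\pi\ell^2/2$, and its Hilbert–Schmidt norm is at least $\pi\ell/2$. The last assertion follows from $\ell^2\ge\pi/3$.

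(ii) Put

$$
D(u)=\int_u^2I(t)\,dt,\qquad D=D(1),\qquad F(u)=\int_u^2P_{X(u),2}(u,t)\,dt,\qquad \Xi=\int_H|\gamma| .
$$

By (4) and Jensen's inequality,

$$
E\Xi^m\le C\Big\{ED^m+\int_H EF(u)^m\,|dG(u)|\Big\},\qquad m=2,4. \tag{11}
$$

By (10) and the martingale isometry,

$$
\omega^2:=\operatorname{Var}\int_H\gamma=\operatorname{Var}D+\int_HE\{D(u)-F(u)\}^2\,d(1/G)(u).
$$

We have $ED^2\le K\operatorname{Var}D$, $D(u)\le D$ and $|dG|\le d(1/G)$. Hence (11) gives $E\Xi^2\le C\omega^2$. Since $\gamma$ is bounded, $\|\gamma\|^4\le C\Xi^2$ for both norms. Finally, $n\omega^2\le C\sigma$ for both norms.

(iii) For a Markov process, $F(u)$ is a conditional expectation of $D(u)$. Thus (11) gives $E\Xi^m\le CED^m$.

For $s<t$ with $s\in H_j$ and $t\in H_k$, we have $EI(s)I(t)=p(s)P_{22}(s,t)$ and $P_{22}(s,t)\le Ce^{-c(k-j)}$. It follows that $ED^2\le C\pi\ell^2$ and $\int_s^2P_{22}(s,t)\,dt\le C\ell$. Consequently,

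$$
ED^4=24\int_{t_1<\dots<t_4}p(t_1)\prod_{i=1}^3P_{22}(t_i,t_{i+1})\le C\ell^2ED^2\le C\pi\ell^4 .
$$

So $\Gamma\le Cr\ell_*^4$ in the linear case and $\Gamma\le Cr\ell_*^2$ in the $L^2$ case. Now apply (i).

(iv) Here $|H_k|\le C\pi$, so $\ell^2\le C\pi$ and $E\Xi^2\le C\pi^2$. This settles the linear case. In the $L^2$ case, $|E\gamma(s)\gamma(t)|\le C\pi$ gives

$$
\iint\{E\gamma(s)\gamma(t)\}^2\,ds\,dt\le C\pi E\Xi^2\le C\pi^3 . \qquad∎
$$

The next lemma is a fourth-moment invariance principle of a known type; compare Xu et al. (2019) and Fang and Koike (2024). We prove the form that we need.

**Lemma 3.** *Let $Z\sim N(0,\Sigma)$, and suppose that $\delta=\Gamma/\sigma^2\to0$. Then the law of $\|S\|^2$ and the conditional law of $\|B\|^2$ approach the law of $\|Z\|^2$ in Kolmogorov distance, the latter in probability. This remains true after perturbations of size $o_p(\sigma)$.*

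*Proof.* Rescale so that $\sigma=1$. By Carbery and Wright (2001), a quadratic polynomial $q$ in Gaussian variables satisfies $\Pr(|q|\le\eta\|q\|_2)\le C\sqrt\eta$. Since $\operatorname{Var}\|Z\|^2=2$,

$$
\sup_x\Pr\big(\big|\|Z\|^2-x\big|\le\eta\big)\le C\sqrt\eta .
$$

This handles the perturbations. It also reduces the first claim to a uniform comparison over functions $f$ with three bounded derivatives.

Replace the summands of $S$ one at a time by Gaussian vectors with the same covariances $\Sigma_i$. Their fourth norm moments are at most three times the original ones. At step $i$, let $v$ be either version of the summand, and let $Q$ be the sum of the other terms. With $a=2\langle Q,v\rangle$, $b=\|v\|^2$ and $x=\|Q\|^2$,

$$
f(x+a+b)=f(x)+f'(x)(a+b)+\tfrac12f''(x)a^2+O(|a|^3+|a|b+b^2).
$$

The explicit terms have the same expectation for both versions. We have $Ea^2\le4\operatorname{tr}(\Sigma\Sigma_i)$, and these bounds sum to 4. Also

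$$
E(a^4\mid v)\le C\{\langle v,\Sigma v\rangle^2+\delta\|v\|^4\}\le C\|v\|^4 .
$$

By the Cauchy–Schwarz inequality, the total error is $O(\sqrt\delta)$.

Given the data, $B$ is Gaussian with covariance $\hat\Sigma=\sum_ia_i^2\gamma_i\otimes\gamma_i$. Both $E\|\hat\Sigma-\Sigma\|_{HS}^2$ and $E(\operatorname{tr}\hat\Sigma-\operatorname{tr}\Sigma)^2$ are at most $\delta$. Couple the two squared norms as $\sum\hat\mu_k\zeta_k^2$ and $\sum\mu_k\zeta_k^2$, using the ordered eigenvalues and common standard normal $\zeta_k$. By the Hoffman–Wielandt inequality, their mean squared difference is at most $3\delta$. ∎

We now transfer these results to the actual statistics. Suppose that $r\to\infty$, and put

$$
\Delta=n(p_1-p_2),\qquad \tilde R=\hat S-\Delta-S .
$$

Rosenthal's inequality gives $\|S(t)\|_3+\|B(t)\|_3\le C\sqrt r$. In each group, $\sum_k|H_k|b_k\le C\ell_*$. Lemma 1 and Hölder's inequality with exponents $3/2$ and $3$ therefore give

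$$
\int_H|\tilde R|=O_p(r^{7/16}\ell_*),\qquad \int_H(\tilde R^2+|\tilde RS|)=O_p(r^{15/16}\ell_*).
$$

The same bounds hold with $\hat B-B$ and $B$ in place of $\tilde R$ and $S$. Indeed, $\hat B(t)-B(t)$ is conditionally normal with variance $\sum_ia_i^2e_i(t)^2$. By Lemma 2(i), for both tests,

$$
\|\tilde R\|^2=o_p(\sigma),\qquad \|\hat S-\Delta\|^2=\|S\|^2+o_p(\sigma),\qquad \|\hat B\|^2=\|B\|^2+o_p(\sigma). \tag{12}
$$

Under the null hypothesis, (12) and Lemma 3 show that $\mathsf p$ is asymptotically uniform whenever

$$
r\to\infty\quad\text{and}\quad\Gamma/\sigma^2\to0. \tag{13}
$$

We also need a cruder bound. Both $\|S\|^2$ and $\|B\|^2$ have mean $\operatorname{tr}\Sigma$ and variance at most $2\sigma^2+3\Gamma$. Moreover, $\operatorname{Var}\langle\Delta,S\rangle\le\sigma\|\Delta\|^2$. Chebyshev's inequality and (12) give, under the null or an alternative,

$$
\|\hat S\|^2-\hat c_\alpha=\|\Delta\|^2+O_p\big(\sigma+\sqrt\Gamma+\|\Delta\|\sqrt\sigma\big). \tag{14}
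$$

On $\mathcal A_n(0)$, Lemma 2(iii) and (iv) reduce this to

$$
\|\hat S\|^2-\hat c_\alpha=\|\Delta\|^2+O_p(d_n^2+\|\Delta\|d_n). \tag{15}
$$

### A.4 Proof of Theorem 1

If $r\to\infty$, Lemma 2(iii) gives (13).

Suppose instead that $r$ is bounded along a subsequence. In both groups, let subjects fall ill during $[0,1]$ with density $\pi$, and allow no other transitions. With probability bounded away from zero, nobody falls ill. In that case $\hat S=\hat B=0$ and $\mathsf p=1$, so calibration fails. ∎

### A.5 Proof of Theorem 2

If $d_n\to\infty$, then $r\to\infty$, and Lemma 2 gives $\Gamma/\sigma^2\le C/\sigma\le C/d_n^2$. Thus (13) holds, which proves sufficiency in (a).

Let $\Pr_0$ denote the null example (1), and let $\Pr_1$ denote the pair $(\mathsf M(p'),\mathsf M(2\pi))$. For large $n$, the first belongs to $\mathcal N_n$ and the second to $\mathcal A_n(0)$. Under $\Pr_1$ we have $\Delta\equiv-\epsilon(1-p')$ on $H$. For every test,

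$$
{\Pr}_0(\text{reject})\ge(1-\epsilon/n)^{n_1}{\Pr}_1(\text{reject}). \tag{16}
$$

For (b), take $\epsilon=\sqrt{d_n}$. The first factor on the right of (16) tends to one, and so does the second by (15).

For (c), take $\epsilon=1$ and work under $\Pr_1$. Then $\sigma=O(1)$, and Lemma 3 applies. Let $z_\alpha=\Phi^{-1}(1-\alpha)$. In the linear case, $\int_H\hat S$ is asymptotically normal with mean $-1+o(1)$ and variance $\sigma$. The power is therefore at least $\Phi(c-z_{\alpha/2})-o(1)$, with $c>0$ independent of $\alpha$.

In the $L^2$ case, one subject from $\mathsf M(p)$ has covariance kernel $pe^{-|t-s|/(2p)}-p^2$. The operator norm of $\Sigma$ is thus $O(n\pi^2)$, which is $o(\sigma)$ because $\sigma\ge cn\pi^{3/2}$. It follows that $(\|Z\|^2-\operatorname{tr}\Sigma)/(\sqrt2\sigma)$ is asymptotically standard normal and that $\langle\Delta,S\rangle=o_p(1)$. By (12),

$$
\|\hat S\|^2=\|S\|^2+1+o_p(1).
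$$

The power is therefore at least $\Phi(c-z_\alpha)-o(1)$.

In both cases, (16) bounds the lower limit of the type I error from below by $e^{-\lambda}\Phi(c-z_{\alpha/2})$. The ratio of this bound to $\alpha$ diverges as $\alpha\to0$, which proves (c).

Finally, suppose that $d_n$ does not tend to infinity. Along a subsequence, $d_n$ is bounded and $r$ is either bounded or divergent. Theorem 1 or part (c) then shows that calibration fails. This proves necessity in (a). ∎

### A.6 Proof of Theorem 3

Since $J\le3n$ and $r\ge n^\varepsilon$, Lemma 1 with a large $m$ gives $\max_kW_k=O_p(r^{15/32})$.

Consider an interval that contains no transition or censoring time. On it the vector $(\hat\gamma_i(t))_i$ is constant. By (4) and the Chapman–Kolmogorov equation, $(\gamma_i(t))_i$ stays in a subspace of dimension at most five within each group. There are at most $3n+1$ maximal such intervals. Projecting the multipliers on the corresponding subspaces and taking a union bound yields

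$$
\sup_H|\hat S-S|+\sup_H|\hat B-B|=O_p(r^{15/32}\sqrt{\log n}). \tag{17}
$$

Choose a grid of $O(n^4)$ points such that $A_{12}+A_{13}+A_{23}+1/G$ increases by at most $n^{-3}$ per cell in each group. With probability $1-O(1/n)$, no cell contains events of two different subjects. For a subject with no event in a cell, $\gamma_i$ changes there by $O(n^{-3})$. Restricting $S$ and $B$ to the grid therefore changes their suprema by $O_p(\sqrt{\log n})$.

We use three results on independent centered vectors in $\mathbb R^d$. Their entries are bounded by $\beta\ge1$, and their average coordinate variances lie in $[c,C]$.

1. The maximal coordinate of the normalized sum is within Kolmogorov distance $C\{\beta^2\log^5(dn)/n\}^{1/4}$ of its Gaussian counterpart (Chernozhukov et al., 2022, Theorem 2.1).
2. Changing the covariance entries by at most $\eta$ changes the law of the Gaussian maximum by at most $C\eta^{1/3}\{1\vee\log(d/\eta)\}^{2/3}$ in that distance (Chernozhukov et al., 2015, Theorem 2).
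3. The Gaussian maximum falls in any interval of length $\eta$ with probability at most $C\eta\sqrt{\log d}$ (Nazarov's inequality; see Koike, 2019, Lemma 2.1).

Apply these to the coordinates $\pm a_i\gamma_i(t)/\sqrt\pi$ on the grid, with $\beta=C/\sqrt\pi$. The variance condition follows from $p(1-p)\le E\gamma_i(t)^2\le C\pi$. Bernstein's inequality bounds the largest error in the empirical covariance by $O_p(\sqrt{\log n/r})$.

By the first two results, the law of the grid maximum of $|S|/\sqrt r$ and the conditional law of that of $|B|/\sqrt r$ approach the same continuous law. The discretization error and (17) are $o_p(\sqrt{r/\log n})$, so the third result makes them negligible. ∎

### A.7 Proof of Theorem 4

*Upper bounds.* Both power statements follow from (15).

For the level of the corrected test, take any sequence in $\mathcal N_n$. Pass to a subsequence along which $\sigma$ diverges or stays bounded. If it diverges, Lemma 2(ii) gives (13), and the correction can only lower the rejection probability. If it stays bounded, Lemma 2(ii) and (14) give $\|\hat S\|^2-\hat c_\alpha=O_p(1)$. The rejection probability then tends to zero.

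*Lower bound in (a).* Start from the null pair in which both groups follow $\mathsf M(2\pi)$ without censoring. In group 1, change the density of the time of illness on $H$ to $(1+\eta f)/2$, where $|f|\le1$ and $\eta\to0$. Keep the exit intensity $\nu=1/(4\pi)$. Then

$$
\Delta(1)=0,\qquad \Delta'+\nu\Delta=n\eta f/2. \tag{18}
$$

In particular $|\Delta|\le2r\eta$, so the pair lies in $\mathcal A_n(0)$ for large $n$.

In the linear case take $f=1$. Then $\|\Delta\|\ge cr\eta$. The chi-square divergence between the sample laws is at most $e^{Cn\eta^2}-1$.

In the $L^2$ case we use random signs, following Ingster (1987). Divide $H$ into $m=\lceil1/\pi\rceil$ equal cells. On cell $k$, let $f$ equal $\theta_k$ on the first half and $-\theta_k$ on the second, where $\theta_k=\pm1$. Let $\psi$ be $\theta_k$ times one full sine period on cell $k$. Multiplying (18) by $\psi$ and integrating by parts gives

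$$
cn\eta\le\Big|\int_H\Delta(\nu\psi-\psi')\Big|\le C\|\Delta\|/\pi .
$$

Hence $\|\Delta\|\ge cr\eta$ for every choice of signs. For the uniform mixture over the signs, with $\theta'$ an independent copy of $\theta$,

$$
1+\chi^2=E\Big(1+\frac{\eta^2}{2m}\sum_k\theta_k\theta_k'\Big)^{n_1}\le\exp\Big(\frac{n^2\eta^4}{8m}\Big).
$$

In both cases choose $\eta=x_n/(cr)$. If $x_n/d_n\to0$, then $\eta\to0$ and the divergence tends to zero. The average power of any test therefore exceeds its null rejection probability by at most $o(1)$.

*Lower bound in (b).* Along indices with $d_n\ge1$, part (a) applies because $\mathcal M_n\subset\mathcal N_n$. Along the other indices $x_n\to0$, and we take $\epsilon=2x_n$ in (1). Then $\Pr_1\in\mathcal A_n(x_n)$ for large $n$, and $(1-\epsilon/n)^{n_1}\to1$. By (16), the power at $\Pr_1$ is at most $\alpha+o(1)$. ∎
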